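\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}
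\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ran}{ran}

\title{Sharp Recovery Guarantees for PnP with the Empirical MMSE Denoiser at Every Noise Level and Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study forward-backward Plug-and-Play (PnP) for linear inverse problems when the denoiser is the MMSE estimator built from $N$ training signals. The recovery bounds of Wolf, Fadili, Guo and He for this method require the restricted condition number $\kappa$ of the problem to tend to one as the noise vanishes. We show that any $\kappa<3$ is admissible at all noise levels, that this fails for $\kappa>3$, and that a relaxation step makes every finite $\kappa$ admissible. Our pointwise and Wasserstein bounds do not involve the Lipschitz constant of the denoiser. The main one is a dimension-free oracle inequality. For every compactly supported prior, the mean squared error is controlled by the MMSE of the \emph{true} prior and the squared distance to the nearest training signal. We determine the exact threshold on the signal-to-noise ratio at which this MMSE may be taken, as a function of the step size and the relaxation. With a white-noise denoiser, the error is $O(\kappa)$ times the sum of the nearest-neighbor term and the Bayes risk of the inverse problem with noise amplified by $4\kappa$. No reconstruction method improves the order of the leading factor $\kappa$.
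\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem statement and literature overview}
Consider a matrix $A\in\R^{m\times n}$ and an unknown signal $x\in\R^n$, of which we observe
\begin{equation}\label{eq:model}
y=Ax+e .
\end{equation}
When the signal and the noise are random we write $Y=AX+E$, and we use the following model.

\begin{assumption}\label{as:model}
The law $\mu$ of $X$ has compact support $\cS$. The noise $E\sim\cN(0,\Sigma_E)$ is independent of $X$, and $\Sigma_E$ is positive definite.
\end{assumption}

The prior $\mu$ is accessible only through a sample $\cD_N=(X^1,\dots,X^N)$, drawn i.i.d.\ from $\mu$ and independently of $(X,E)$. Its empirical measure is denoted by $\mu^N$.

\paragraph{Model-based approach}
If a set containing the signal is known, stable recovery is governed by the conditioning of $A$ relative to that set. The relevant directions are those of a tangent cone for convex models \cite{CRPW12}, and the secants for nonconvex ones \cite{Blumensath11,GolbabaeeDavies18}.

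\paragraph{Plug-and-Play}
PnP methods \cite{VBW13,KBBW23} encode the prior in a denoiser, which is alternated with a data-consistency step. For MMSE denoisers, convergence to stationary points of a nonconvex energy is well documented \cite{Xu20,PritchardParhi25,Hurault26}. Stationarity says nothing about the distance to $x$. That distance is the subject of this paper.

\subsection{Contributions}
Let $D_\nu$ be the MMSE denoiser for a prior $\nu$ and Gaussian noise of covariance $\Sigma$. Given $B\in\R^{n\times m}$, a step size $\gamma>0$ and a relaxation parameter $\alpha\in(0,1]$, we analyze
\begin{equation}\label{eq:pnp}
x_{k+1}=(1-\alpha)x_k+\alpha D_\nu\bigl(x_k+\gamma B(y-Ax_k)\bigr),
\end{equation}
mainly for $\nu=\mu^N$. The case $\alpha=1$ is the iteration of Wolf, Fadili, Guo and He \cite{WFGH26}.

To recall their main theorem, suppose that $\Sigma$ is $\sigma^2$ times an orthogonal projector of rank $r$ and that signals have norm at most $M$. Let $\widetilde\kappa$ be their restricted condition number of $BA$, and assume
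\begin{equation}\label{eq:oldcond}
\widetilde q:=\frac{M^2}{\sigma^2}\sqrt{1-\widetilde\kappa^{-2}}<1 .
\end{equation}
They show that, for a specific step size, the law $\widehat\mu_k^N$ of the $k$-th iterate given $\cD_N$ satisfies
\begin{equation}\label{eq:oldbound}
\limsup_{k\to\infty}\E\,\cW_2(\widehat\mu_k^N,\mu)\lesssim\frac1{1-\widetilde q}\Bigl[\frac{M^2}{\sigma^2}\,\mathfrak b+\sigma\sqrt r+\Bigl(1+\frac{M^2}{\sigma^2}\Bigr)MN^{-1/s}\Bigr].
\end{equation}
Here $\mathfrak b$ is the Bures distance between $\gamma^2B\Sigma_EB^\top$ and $\Sigma$, and $s$ exceeds the Minkowski dimension of $\mu$, which is assumed to be at least $4$. The bound is informative only if $\sigma\sqrt r$ is small compared with $M$. But then \eqref{eq:oldcond} forces $\widetilde\kappa=1+O(\sigma^4/M^4)$, and two of the three terms carry the large factor $M^2/\sigma^2$. Tightness is left open in \cite{WFGH26}.

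Our results are the following.
\begin{itemize}
\item We prove pointwise and Wasserstein bounds (Theorems~\ref{thm:pointwise} and~\ref{thm:main}) in which \eqref{eq:oldcond} is replaced by
\begin{equation}\label{eq:region}
\gamma\lambda>\tfrac12,\qquad\alpha(2\gamma\Lambda-1)<2,
\end{equation}
where $\lambda\le\Lambda$ are the restricted lower bound and the upper bound for $BA$. Neither $M$ nor the noise level appears. Condition \eqref{eq:region} can be met for every $\kappa=\Lambda/\lambda$, and with $\alpha=1$ whenever $\kappa<3$.
\item The factor $M^2/\sigma^2$ disappears from \eqref{eq:oldbound}. The term $\sigma\sqrt r$ becomes the root MMSE of $\mu$, and the sampling term becomes the root mean squared distance to the nearest training signal. The Bures distance becomes a one-sided quantity, which is zero once $\Sigma$ dominates a fixed multiple of $\gamma^2B\Sigma_EB^\top$. This gives a comparison with the Bayes risk for each individual prior (Corollary~\ref{cor:white}).
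\item We show that the region \eqref{eq:region} and the signal-to-noise ratio in the MMSE term are exact, up to boundary cases (Theorem~\ref{thm:tight}). The leading factor $\kappa$ in the mean squared error is optimal among all methods (Proposition~\ref{prop:minimax}).
\end{itemize}

\subsection{Relation to prior work}
The framework, with a general matrix $B$ and a possibly degenerate $\Sigma$, is that of \cite{WFGH26}, which is the closest work. The recovery analysis in \cite{Liu21} also rests on a Lipschitz constant. Generalized projected gradient methods need only a restricted Lipschitz constant \cite{TAG24}, which is at most $2$ for metric projections. For injective $A$ this already gives the sufficient condition $\kappa<3$ for exact projections. Leong and Traonmilin \cite{LeongTraonmilin25} transfer that analysis to MMSE denoisers with vanishing noise level and noiseless data, and apply it to uniform priors on convex sets and to low-rank Gaussian mixtures. Liang, Wen and Lu \cite{LWL26} bound the local bias of PnP equilibria. Instance optimality for arbitrary priors was proved in \cite{Jalal21} for posterior sampling under Gaussian measurement matrices. Our bounds are global, hold for a fixed $A$, and concern a denoiser built from finitely many samples.

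Several of our tools are borrowed. The relaxation in \eqref{eq:pnp} is Mann's \cite{Mann53}; for large $\gamma$ it can be read as a generalized conditional gradient method \cite{Bach15}. A different relaxation was used in \cite{HCLP23} to enlarge the range of parameters for which PnP converges. The denoiser $D_\nu$ is an exponential weights estimator \cite{LeungBarron06}, and for $BA=I$ and $\gamma>1$ the equilibrium of \eqref{eq:pnp} is a $Q$-aggregate \cite{DRZ12}. Our comparison of partition functions at two temperatures adapts Catoni's localization \cite{Catoni07}, which Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ23} applied to these two estimators. Deriving a Lyapunov function from a quadratic constraint is standard \cite{LRP16}. To these we add a bound of the localized quantity for the empirical prior by the MMSE of the true prior (Lemma~\ref{lem:empirical}), and an energy estimate that needs only a cone condition and covers all of \eqref{eq:region} (Proposition~\ref{prop:master}).

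\subsection*{Notation}
The Euclidean norm is $\norm{\cdot}$, and $\dist$ and $\cW_2$ are the associated distance to a set and $2$-Wasserstein distance. Throughout, $\Sigma$ is symmetric positive semidefinite, $V=\ran(\Sigma)$ and $r=\dim V\ge1$. We equip $V$ with
\[
\dotp uv=u^\top\Sigma^+v,\qquad|u|=\dotp uu^{1/2},
\]
and write $\dist_\Sigma$ and $\cW_{2,\Sigma}$ for the corresponding distances. Bounds in this norm give Euclidean ones, since $\norm u^2\le\lambda_{\max}(\Sigma)|u|^2$. The Loewner order is $\preceq$, and $t_+=\max\{t,0\}$. In our statements, $\lesssim$ hides a universal constant.

\section{The MMSE denoiser}
Let $\Upsilon\sim\cN(0,\Sigma)$ be independent of all other variables. It is a standard Gaussian vector of $(V,\dotp\cdot\cdot)$. For a probability measure $\nu$ with compact support in $V$, the MMSE denoiser is
\[
D_\nu(z)=\frac{\int v\exp(-|z-v|^2/2)\,d\nu(v)}{\int\exp(-|z-v|^2/2)\,d\nu(v)}\in\conv(\supp\nu),\qquad z\in V .
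\]
We measure the difficulty of denoising at signal-to-noise ratio $\theta>0$ by
\[
\mmse_\nu(\theta)=\E\bigl|X'-\E[X'\mid X'+\theta^{-1/2}\Upsilon]\bigr|^2,\qquad X'\sim\nu,
\]
and the resolution of the training set by
\[
\delta_N^2=\E\,\dist_\Sigma(X,\cD_N)^2 .
\]

\begin{remark}\label{rem:compare}
Using the identity as an estimator gives $\mmse_\mu(\theta)\le r/\theta$. Any coupling of $\mu$ and $\mu^N$ moves $X$ into $\cD_N$, so $\delta_N^2\le\E\,\cW_{2,\Sigma}(\mu,\mu^N)^2$. These two quantities therefore refine the last two terms of \eqref{eq:oldbound}. For a prior with few well-separated atoms, they are exponentially small in the squared separation and in $N$, respectively.
\end{remark}

\section{Main results}

\subsection{Main assumptions}
\begin{assumption}\label{as:C}
$\cC$ is a convex set with $\cS\subset\cC\subset V$, and the initial point lies in $\cC$.
\end{assumption}

\begin{assumption}\label{as:B}
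$\ran(B)\subset V$, and $BA:V\to V$ is self-adjoint for $\dotp\cdot\cdot$ with spectrum in $[0,\Lambda]$.
\end{assumption}

\begin{assumption}[at a point $x\in\cC$]\label{as:cone}
With a constant $\lambda\in(0,\Lambda]$, we have $\dotp h{BAh}\ge\lambda|h|^2$ for all $h\in\cC-x$.
\end{assumption}

We set $\kappa=\Lambda/\lambda$. The default choice is $\cC=\conv\cS$. Under \eqref{as:C} and \eqref{as:B}, the iterates are well defined and remain in $\cC$ whenever $\supp\nu\subset\cC$.

In \cite{WFGH26}, $BA$ is symmetric positive semidefinite in the Euclidean sense. This gives \eqref{as:B} if $BA$ commutes with $\Sigma$. That is the case for white noise on $V$, and for $B=A^\top\Sigma_E^{-1}$ with $\Sigma$ proportional to $B\Sigma_EB^\top$. If they do not commute, we use $\Sigma B$ in place of $B$. Then \eqref{as:B} holds because $\dotp u{\Sigma BAv}=u^\top BAv$ on $V$.

The restricted injectivity condition of \cite{WFGH26} asks that $\ker(BA)$ meet the tangent cone of $\cC$ at $x$ only at $0$. It implies \eqref{as:cone}, by compactness of the set of unit vectors in this cone. For white noise and the best constants, $\widetilde\kappa\le\kappa\le\widetilde\kappa^2$, because $|BAh|^2/\Lambda\le\dotp h{BAh}\le|h|\,|BAh|$. The Wasserstein theorem of \cite{WFGH26} assumes injectivity on the subspace parallel to $\cC$, which gives \eqref{as:cone} at all $x\in\cS$ with a common $\lambda$. We need only the latter property. It holds, for instance, with $m=2$ when $\cS$ is the vertex set of a simplex, $A$ maps it bijectively to the vertices of a convex polygon, $\Sigma=I$ and $B=A^\top$.

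\subsection{Recovery guarantees for relaxed PnP with the MMSE}
The behavior of \eqref{eq:pnp} is governed by the number $\theta^*\le1$ defined by
\begin{equation}\label{eq:thetastar}
\tau=\frac\alpha{2-\alpha},\qquad\omega=\max\{1-\gamma\lambda,\ \tau(\gamma\Lambda-1)\}\ge0,\qquad\theta^*=1-2\omega .
\end{equation}
Condition \eqref{eq:region} is equivalent to $\theta^*>0$. Given $\theta\in(0,\theta^*)$, we put
\begin{equation}\label{eq:constants}
\eta=\frac{\theta^*-\theta}4,\qquad q=1-\frac{2\alpha\eta}5,\qquad C_0=\frac{\gamma\Lambda}\eta,\qquad C_1=\frac{7\gamma\Lambda}{\eta^4}.
\end{equation}
Finally, let $\Gamma=\gamma^2B\Sigma_EB^\top$ be the covariance of $\gamma BE$. All proofs are given in Section~\ref{sec:proofs}.

\subsubsection{Pointwise recovery error bound}
The mass that $\nu$ puts near $x$ enters through
\[
\cH_\nu(x)=\inf_{\varrho\ge0}\Bigl\{\varrho^2-2\log\nu\bigl(\{v:|v-x|\le\varrho\}\bigr)\Bigr\}.
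\]

\begin{theorem}\label{thm:pointwise}
Assume \eqref{as:C}, \eqref{as:B}, and \eqref{as:cone} at $x$. Let $0<\theta<\theta^*$, and let $\nu$ be any probability measure with compact support in $\cC$.
\begin{enumerate}[label=(\roman*)]
\item For every $e\in\R^m$ and $k\ge0$, the iterates \eqref{eq:pnp} with data \eqref{eq:model} satisfy
\[
|x_k-x|^2\le C_0q^k|x_0-x|^2+C_1\bigl(\cH_\nu(x)+\eta^{-1}|\gamma Be|^2\bigr).
\]
\item Let $e\sim\cN(0,\Sigma_E)$, $\Gamma\preceq\theta\Sigma$ and $t>0$. With probability at least $1-2\exp(-t)$, for all $k\ge0$,
\[
|x_k-x|^2\le C_0q^k|x_0-x|^2+C_1\bigl(2\cH_\nu(x)+4t\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For every sample, $\cH_{\mu^N}(x)\le\dist_\Sigma(x,\cD_N)^2+2\log N$. By the law of large numbers, $\limsup_N\cH_{\mu^N}(x)\le\cH_\mu(x)<\infty$ almost surely. The estimate thus stays bounded as $N\to\infty$, whereas the pointwise bound of \cite{WFGH26} contains a term with prefactor $N-1$.
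\end{remark}

\subsubsection{Wasserstein recovery error bound}
Let $X_k$ be the iterates \eqref{eq:pnp} with $\nu=\mu^N$ and $y=Y$, and let $\widehat\mu^N_k$ be the law of $X_k$ given $\cD_N$. The initial point $X_0\in\cC$ may be random and may depend on $(Y,\cD_N)$. Let $\beta_1^2,\dots,\beta_r^2$, with $\beta_i\ge0$, be the eigenvalues of $\Gamma\Sigma^+$ on $V$, and define the excess noise
\[
\Delta_\theta^2=\sum_{i=1}^r\bigl(\beta_i-\sqrt\theta\bigr)_+^2 .
\]
It vanishes if and only if $\Gamma\preceq\theta\Sigma$. The following is our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{as:model}--\eqref{as:B}, and \eqref{as:cone} at every $x\in\cS$ with a common $\lambda$. Let $0<\theta<\theta^*$. Then, for all $N\ge1$ and $k\ge0$,
\begin{equation}\label{eq:main}
\begin{split}
\E\,\cW_{2,\Sigma}(\widehat\mu_k^N,\mu)^2&\le\E|X_k-X|^2\\
&\le C_0q^k\,\E|X_0-X|^2+C_1\bigl(4\mmse_\mu(\theta)+\delta_N^2+\eta^{-1}\Delta_\theta^2\bigr).
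\end{split}
\end{equation}
\end{theorem}

In the norm $|\cdot|$, the squared Bures distance between $\Gamma$ and $\Sigma$ is $\sum_i(\beta_i-1)^2$. It charges every direction in which the denoiser expects more noise than it receives. Only directions with $\beta_i>\sqrt\theta$ contribute to $\Delta_\theta$.

To state a consequence in Euclidean terms, let
\[
\cR_\mu(a)=\E\bigl\lVert X-\E[X\mid AX+aE]\bigr\rVert^2
\]
be the Bayes risk of the inverse problem with the noise multiplied by $a$. No method has mean squared error below $\cR_\mu(1)$, even if it knows $\mu$.

\begin{corollary}\label{cor:white}
Assume \eqref{as:model} and let $X_0\in\conv\cS$. Let $0<\lambda\le\Lambda$ be such that $H=A^\top\Sigma_E^{-1}A$ satisfies $H\preceq\Lambda I$ and $h^\top Hh\ge\lambda\norm h^2$ for all $h\in\conv(\cS)-\cS$. With $\kappa=\Lambda/\lambda$, choose
\[
B=A^\top\Sigma_E^{-1},\qquad\gamma=\frac1\lambda,\qquad\alpha=\frac1{2\kappa},\qquad\Sigma=\sigma^2I_n,\qquad\sigma^2=\frac{4\kappa}\lambda .
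\]
\begin{enumerate}[label=(\roman*)]
\item For all $N\ge1$ and $k\ge0$,
\[
\E\norm{X_k-X}^2\lesssim\kappa\Bigl[\Bigl(1-\frac1{80\kappa}\Bigr)^k\E\norm{X_0-X}^2+\cR_\mu(4\kappa)+\E\,\dist(X,\cD_N)^2\Bigr].
\]
\item Let $s>2$ and $R>0$. If, for every $\varrho\in(0,R]$, $\cS$ is covered by at most $(R/\varrho)^s$ closed Euclidean balls of radius $\varrho$, then
\[
\limsup_{k\to\infty}\E\,\cW_2(\widehat\mu_k^N,\mu)\lesssim\sqrt\kappa\,\Bigl[\sigma\sqrt{s\log(2+R/\sigma)}+\sqrt{\tfrac s{s-2}}\,RN^{-1/s}\Bigr].
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The covering hypothesis holds, for some $R$, whenever $s>2$ exceeds the upper Minkowski dimension of $\cS$. In contrast with \eqref{eq:oldbound}, the bound in (ii) tends to zero as $\sigma\to0$ and $N\to\infty$, at any relative speed and for any fixed $\kappa$. It also qualifies the conclusion of \cite{WFGH26} that the denoiser must be tailored to the forward model. Up to factors depending on $\kappa$, it is enough to adapt the single number $\sigma$.
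\end{remark}

\subsection{Tightness of the recovery guarantees}
The function $\mmse_\mu$ is nonincreasing and can decay exponentially, so the range of $\theta$ in \eqref{eq:main} matters. This range cannot be extended past $\theta^*$.

\begin{theorem}\label{thm:tight}
Fix $A,B,\Sigma,\Sigma_E$ satisfying \eqref{as:B}, and suppose that $\lambda>0$ and $\Lambda$ are the extreme eigenvalues of $BA$ on $V$. Fix $\gamma>0$ and $\alpha\in(0,1]$ with $\theta^*<1$, which excludes only $\gamma BA=I$ on $V$.
\begin{enumerate}[label=(\roman*)]
\item For every $\theta>\max\{\theta^*,0\}$ and every $C>0$, there are a prior $\mu$ with three atoms in $V$ and a deterministic $X_0\in\conv\cS$ such that, for all large $N$,
\[
\inf_{k\ge0}\E|X_k-X|^2>C\bigl(\mmse_\mu(\theta)+\delta_N^2\bigr).
\]
\item If $\theta^*<0$, there is a unit vector $u\in V$ with the following property. For every large $L$, if $\mu$ is uniform on $\{0,\pm Lu\}$, then some deterministic $X_0\in\conv\cS$ gives $\inf_k\E|X_k-X|^2\ge\tau^2L^2/24$ for all large $N$.
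\end{enumerate}
\end{theorem}

Since $\Sigma_E$ is arbitrary, (i) includes cases with $\Delta_\theta=0$. In (ii), the error is a fixed fraction of the size of the signals, however large they are compared with the noise. For $\alpha=1$ we have $\max_\gamma\theta^*=(3-\kappa)/(1+\kappa)$. Thus the unrelaxed iteration obeys \eqref{eq:main} for a suitable step size when $\kappa<3$, and can fail for every step size when $\kappa>3$.

The next bound applies to all methods.

\begin{proposition}\label{prop:minimax}
Let $\kappa>1$ and $(3/2)^N\ge\kappa$. There exist $A$, $\Sigma_E$, constants $\lambda$ and $\Lambda=\kappa\lambda$, and a finite family of priors satisfying the hypotheses of Corollary~\ref{cor:white}, such that every estimator $\widehat X=\widehat X(Y,\cD_N)$ satisfies
\[
\E\norm{\widehat X-X}^2\ge\frac{\kappa-1}{72}\bigl(\cR_\mu(4\kappa)+\E\,\dist(X,\cD_N)^2\bigr)>0
\]
for some $\mu$ in the family.
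\end{proposition}

\subsection{Recovery guarantees for relaxed PnP with an approximate denoiser}
The MMSE denoiser may be replaced by a uniform approximation, such as a neural network with outputs in $\cC$. No Lipschitz bound on the approximation is needed.

\begin{proposition}\label{prop:approx}
Replace $D_\nu$ in \eqref{eq:pnp} by a measurable map $\widetilde D:V\to\cC$ with $\sup_V|\widetilde D-D_\nu|\le\epsilon$. Then Theorems~\ref{thm:pointwise} and~\ref{thm:main} hold with $C_1\epsilon^2/\eta$ added to their final right-hand sides.
\end{proposition}

\section{Properties of the MMSE denoiser}
In this section $\theta\in(0,1)$, and $\nu$ has compact support in $V$. For $x,p\in V$ and $t\ge0$, let
\[
F_{\nu,x}(t,p)=\log\int\exp\Bigl(-\frac t2|v-x|^2+\dotp{v-x}p\Bigr)d\nu(v),
\]
and let $\rho_{t,p}$ be the probability measure whose $\nu$-density is proportional to the integrand. We drop the subscripts of $F$ when they are clear. For $t>0$, $\rho_{t,p}$ is the posterior of $X'\sim\nu$ given $X'+t^{-1/2}\Upsilon=x+p/t$. In particular, $\rho_{1,p}$ has mean $D_\nu(x+p)$. Jensen's inequality under $\rho_{t,p}$ gives
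\begin{equation}\label{eq:tangent}
F(t',p')\ge F(t,p)+\int\Bigl(\frac{t-t'}2|v-x|^2+\dotp{v-x}{p'-p}\Bigr)d\rho_{t,p}(v),
\end{equation}
so $F$ is convex. Our analysis is based on the quantity
\begin{equation}\label{eq:Phi}
\Phi_\nu(x,\xi)=F(\theta,\xi)-F(1,0)-\dotp b\xi,\qquad\text{where }b=D_\nu(x)-x .
\end{equation}

\subsection{A substitute for Lipschitz continuity}
\begin{lemma}\label{lem:sector}
Let $x,\xi,g\in V$ and $d=D_\nu(x+\xi+g)-x$. Then
\begin{gather}
\frac{1-\theta}2|d|^2-\dotp dg\le\Phi_\nu(x,\xi)-\dotp bg,\label{eq:sector}\\
\frac{1-\theta}2|b|^2\le\Phi_\nu(x,\xi),\qquad|b|^2\le-2F(1,0)\le\cH_\nu(x).\label{eq:bias}
\end{gather}
\end{lemma}

\begin{proof}
A second moment dominates the squared norm of the mean. Hence \eqref{eq:tangent} gives
\begin{align*}
F(\theta,\xi)&\ge F(1,\xi+g)+\tfrac{1-\theta}2|d|^2-\dotp dg,\\
F(1,\xi+g)&\ge F(1,0)+\dotp b{\xi+g},
\end{align*}
and \eqref{eq:sector} is the sum of these inequalities. The first two inequalities of \eqref{eq:bias} follow from \eqref{eq:tangent} at $(t,p)=(1,0)$, with $(t',p')=(\theta,\xi)$ and $(t',p')=(0,0)$ respectively, since $F(0,0)=0$. For the last one, restrict the integral defining $F(1,0)$ to $\{|v-x|\le\varrho\}$.
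\end{proof}

\subsection{Comparison with the MMSE of the true prior}
We first treat a signal drawn from the prior used by the denoiser.

\begin{lemma}\label{lem:bayes}
If $X'\sim\nu$ is independent of $\Upsilon$, then
\[
\E\bigl[F_{\nu,X'}(\theta,\sqrt\theta\,\Upsilon)-F_{\nu,X'}(1,0)\bigr]\le\mmse_\nu(\theta).
\]
\end{lemma}

\begin{proof}
Let $Z=X'+\theta^{-1/2}\Upsilon$ and $\bar X=\E[X'\mid Z]$. With base point $X'$, the measure $\rho=\rho_{\theta,\sqrt\theta\Upsilon}$ is the conditional law of $X'$ given $Z$. Since $\sqrt\theta\,\Upsilon=\theta(Z-X')$, inequality \eqref{eq:tangent} yields
\[
F_{\nu,X'}(\theta,\sqrt\theta\,\Upsilon)-F_{\nu,X'}(1,0)\le\frac{1-\theta}2\int|v-X'|^2d\rho(v)+\theta\dotp{\bar X-X'}{Z-X'} .
\]
Given $Z$, the vector $X'$ has law $\rho$, so the integral has expectation $2\mmse_\nu(\theta)$. The error $\bar X-X'$ is orthogonal in $L^2$ to $Z-\bar X$, so the inner product has expectation $\mmse_\nu(\theta)$.
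\end{proof}

For the empirical prior the signal is a new sample. We add it to the training set, apply Lemma~\ref{lem:bayes}, and bound the cost of removing it again.

\begin{lemma}\label{lem:empirical}
Assume \eqref{as:model} and $\cS\subset V$. Let $\xi$ be a centered Gaussian vector with covariance $\preceq\theta\Sigma$, independent of $(X,\cD_N)$. Then
\[
\E\,\Phi_{\mu^N}(X,\xi)\le2\mmse_\mu(\theta)+\tfrac12\delta_N^2 .
\]
\end{lemma}

\begin{proof}
Condition on $(X,\cD_N)$ and set
\begin{gather*}
S(t,p)=\sum_{i=1}^N\exp\Bigl(-\frac t2|X^i-X|^2+\dotp{X^i-X}p\Bigr),\\
\ell_1=\E_\Upsilon\log S(\theta,\sqrt\theta\,\Upsilon),\qquad\ell_0=\log S(1,0).
\end{gather*}
The vector $\sqrt\theta\,\Upsilon$ has the law of $\xi$ plus an independent centered Gaussian vector, and $\log S(\theta,\cdot)$ is convex. The linear term in \eqref{eq:Phi} has mean zero. Jensen's inequality therefore gives
\[
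\E_\xi\Phi_{\mu^N}(X,\xi)\le\ell_1-\ell_0,\qquad\ell_1\ge\log S(\theta,0)\ge\ell_0\ge-\tfrac12\dist_\Sigma(X,\cD_N)^2 .
\]
The function $\phi(w)=\log(1+\exp w)$ is convex and increasing, with $\phi'\ge1/2$ on $[0,\infty)$. Integrating $1\le\mathbf 1_{\{w<0\}}+2\phi'(w)$ over $[\ell_0,\ell_1]$ and using Jensen's inequality for $\phi$, we get
\begin{equation}\label{eq:addone}
\ell_1-\ell_0\le\tfrac12\dist_\Sigma(X,\cD_N)^2+2\,\E_\Upsilon\log\frac{1+S(\theta,\sqrt\theta\,\Upsilon)}{1+S(1,0)} .
\end{equation}
Let $\nu'$ be the empirical measure of $X,X^1,\dots,X^N$. The logarithm in \eqref{eq:addone} equals
\[
F_{\nu',X}(\theta,\sqrt\theta\,\Upsilon)-F_{\nu',X}(1,0).
\]
By exchangeability, the conditional law of $X$ given $\nu'$ is $\nu'$. By Lemma~\ref{lem:bayes}, the logarithm thus has total expectation at most $\E\,\mmse_{\nu'}(\theta)$.

Finally, let $f$ be the estimator that attains $\mmse_\mu(\theta)$. Then
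\[
\mmse_{\nu'}(\theta)\le\E\bigl[\,|f(X+\theta^{-1/2}\Upsilon)-X|^2\bigm|\nu'\,\bigr],
\]
and hence $\E\,\mmse_{\nu'}(\theta)\le\mmse_\mu(\theta)$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{An energy estimate}
All the upper bounds come from the following deterministic statement.

\begin{proposition}\label{prop:master}
Under the hypotheses of Theorem~\ref{thm:pointwise}, run \eqref{eq:pnp} with a map $\widetilde D$ as in Proposition~\ref{prop:approx}. For any decomposition $\gamma Be=\xi+\zeta$ in $V$ and all $k\ge0$,
\[
|x_k-x|^2\le C_0q^k|x_0-x|^2+C_1\Psi,\qquad\text{where }\Psi=2\Phi_\nu(x,\xi)+\frac{|\zeta|^2+\epsilon^2}\eta .
\]
\end{proposition}

\begin{proof}
Write $\Phi=\Phi_\nu(x,\xi)$, $G=I-\gamma BA$, $Q(u)=\gamma\dotp u{BAu}$ and $c=\omega+\eta$. We will use
\[
c+\eta=\tfrac{1-\theta}2<\tfrac12,\qquad\eta<\tfrac14,\qquad\gamma\Lambda\ge\gamma\lambda\ge1-\omega>\tfrac12 .
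\]
Fix $k$ and let $h=x_k-x$ and $h^+=x_{k+1}-x$. The input of the denoiser is $z=x+\xi+Gh+\zeta$. Put $d=D_\nu(z)-x$ and $\widetilde d=\widetilde D(z)-x$, so that $h^+=(1-\alpha)h+\alpha\widetilde d$.

\medskip\noindent\emph{Step 1: a quadratic constraint.}
Inequality \eqref{eq:sector} with $g=Gh+\zeta$ reads
\[
(c+\eta)|d|^2-\dotp d{Gh}\le\Phi-\dotp b{Gh}+\dotp{d-b}\zeta .
\]
By \eqref{eq:bias}, $\eta|b|^2\le\Phi$. Young's inequality gives
\begin{align*}
\dotp{d-b}\zeta&\le\tfrac\eta2|d|^2+\tfrac\eta2|b|^2+\eta^{-1}|\zeta|^2,\\
c|\widetilde d|^2&\le\bigl(c+\tfrac\eta2\bigr)|d|^2+c\bigl(1+\tfrac{2c}\eta\bigr)\epsilon^2\le\bigl(c+\tfrac\eta2\bigr)|d|^2+\eta^{-1}\epsilon^2 .
\end{align*}
Since also $(|b|+\epsilon)^2\le2\Phi/\eta+2\epsilon^2\le\Psi/\eta$, we obtain
\begin{equation}\label{eq:constraint}
c|\widetilde d|^2-\dotp{\widetilde d}{Gh}\le\Psi+(|b|+\epsilon)|Gh|\le\Psi+\sqrt{\Psi/\eta}\,|Gh| .
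\end{equation}

\medskip\noindent\emph{Step 2: an identity at the midpoint.}
Let $\bar h=(h+h^+)/2$ and $w=(1-\alpha/2)(\widetilde d-h)$. Then
\[
\widetilde d=\bar h+w,\qquad h=\bar h-\tau w,\qquad h^+=\bar h+\tau w,
\]
and $h,h^+,\bar h\in\cC-x$. Define $\cE(u)=\dotp u{Pu}$ with $P=(2-\alpha)cI-(1-\alpha)G$. As $G$ is self-adjoint,
\[
\cE(h^+)-\cE(h)=4\tau\dotp{\bar h}{Pw}=2\alpha\dotp{\bar h}{(2cI-(1-\tau)G)w}.
\]
Expanding the left-hand side of \eqref{eq:constraint} therefore gives
\begin{equation}\label{eq:identity}
c|\widetilde d|^2-\dotp{\widetilde d}{Gh}=\frac{\cE(h^+)-\cE(h)}{2\alpha}+\dotp{\bar h}{(cI-G)\bar h}+\dotp w{(cI+\tau G)w}.
\end{equation}

\medskip\noindent\emph{Step 3: bounds on the quadratic forms.}
Let $u\in\cC-x$. By \eqref{as:cone}, $Q(u)\ge(1-\omega)|u|^2\ge|u|^2/2$. Consequently
\begin{equation}\label{eq:diss}
\dotp u{(cI-G)u}=Q(u)-(1-\omega-\eta)|u|^2\ge\frac\eta{1-\omega}Q(u)\ge\eta Q(u),
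\end{equation}
and, using \eqref{as:B},
\begin{equation}\label{eq:G}
|Gu|^2=|u|^2-2Q(u)+|\gamma BAu|^2\le\gamma\Lambda\,Q(u).
\end{equation}
We have $\cE(u)=c|u|^2+(1-\alpha)\dotp u{(cI-G)u}$. Moreover, $c<1/2$ gives $\cE(u)\le(1-\alpha)Q(u)+\frac\alpha2|u|^2$. Hence
\begin{equation}\label{eq:equiv}
\eta|u|^2\le\cE(u)\le Q(u)\le\gamma\Lambda|u|^2\qquad(u\in\cC-x).
\end{equation}
The vector $w$ need not lie in $\cC-x$, but for it only the upper spectral bound is needed. From $\tau(\gamma\Lambda-1)\le\omega$ and $\tau\le1$ we get
\[
\dotp w{(cI+\tau G)w}\ge\eta|w|^2,\qquad Q(\tau w)\le\tau(\tau+\omega)|w|^2\le\tfrac32|w|^2 .
\]
Since $\sqrt Q$ is a seminorm, the Cauchy--Schwarz inequality gives $Q(h)\le\frac52\bigl(Q(\bar h)+|w|^2\bigr)$. Together with \eqref{eq:diss}, this shows that the last two terms of \eqref{eq:identity} add up to at least $\frac{2\eta}5Q(h)$.

\medskip\noindent\emph{Step 4: conclusion.}
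By \eqref{eq:G} and Young's inequality,
\[
\sqrt{\Psi/\eta}\,|Gh|\le\frac\eta5Q(h)+\frac{5\gamma\Lambda}{4\eta^2}\Psi .
\]
We combine this with \eqref{eq:constraint}, \eqref{eq:identity} and Step~3. Since $\gamma\Lambda/\eta^2>8$,
\[
\frac{\cE(h^+)-\cE(h)}{2\alpha}+\frac\eta5Q(h)\le\Bigl(1+\frac{5\gamma\Lambda}{4\eta^2}\Bigr)\Psi\le\frac{7\gamma\Lambda}{5\eta^2}\Psi .
\]
As $Q(h)\ge\cE(h)$, this implies $\cE(h^+)\le q\,\cE(h)+(1-q)\,7\gamma\Lambda\eta^{-3}\Psi$. Iterating and applying \eqref{eq:equiv} proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pointwise}}
We apply Proposition~\ref{prop:master} with $\epsilon=0$. For (i), take $\xi=0$ and $\zeta=\gamma Be$. Since $F(\theta,0)\le0$, \eqref{eq:bias} gives $2\Phi_\nu(x,0)\le\cH_\nu(x)$.

For (ii), take $\xi=\gamma Be$ and $\zeta=0$. For each $u\in V$, the variable $\dotp u\xi$ is centered Gaussian with variance at most $\theta|u|^2$. Thus
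\[
\E\exp F(\theta,\xi)\le1,\qquad\E\exp\bigl(-\dotp b\xi-|b|^2/2\bigr)\le1 .
\]
By Markov's inequality, both exponents are at most $t$ with probability at least $1-2\exp(-t)$. On this event, \eqref{eq:bias} gives
\[
\Phi_\nu(x,\xi)\le2t-F(1,0)+|b|^2/2\le2t+\cH_\nu(x),
\]
which proves (ii).\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:approx}}
Given $\cD_N$, the pair $(X_k,X)$ is a coupling of $\widehat\mu_k^N$ and $\mu$. This gives the first inequality in \eqref{eq:main}.

The covariance operator of $\gamma BE$ on $(V,\dotp\cdot\cdot)$ is $\Gamma\Sigma^+$. We can therefore write $\gamma BE=\sum_i\beta_iW_iu_i$, with an orthonormal basis $(u_i)$ of $V$ and i.i.d.\ standard normal variables $W_i$ independent of $(X,\cD_N)$. Set
\[
\xi=\sum_i\min\{\beta_i,\sqrt\theta\}W_iu_i,\qquad\zeta=\sum_i(\beta_i-\sqrt\theta)_+W_iu_i .
\]
Then $\E|\zeta|^2=\Delta_\theta^2$, and $\xi$ satisfies the hypotheses of Lemma~\ref{lem:empirical}. Proposition~\ref{prop:master} applies to each realization, and
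\[
\E\Psi\le4\mmse_\mu(\theta)+\delta_N^2+\eta^{-1}(\Delta_\theta^2+\epsilon^2).
\]
With $\epsilon=0$ this proves Theorem~\ref{thm:main}. Keeping $\epsilon$ here and in the preceding subsection proves Proposition~\ref{prop:approx}.\qed

\subsection{Proof of Corollary~\ref{cor:white}}
Here $V=\R^n$, $|\cdot|=\norm\cdot/\sigma$ and $BA=H$. We have $\gamma\Lambda=\kappa$ and $\omega=(\kappa-1)/(4\kappa-1)<1/4$, so $\theta^*>1/2$. Take $\theta=1/4$. Then $\eta>1/16$ and $q\le1-1/(80\kappa)$. Moreover $\Gamma=H/\lambda^2\preceq\Sigma/4$, so $\Delta_\theta=0$.

Let $Z=X+2\sigma W$ with an independent $W\sim\cN(0,I_n)$, and let $\mathsf m=\E\norm{X-\E[X\mid Z]}^2$. Multiplying \eqref{eq:main} by $\sigma^2$ gives
\begin{equation}\label{eq:white}
\E\,\cW_2(\widehat\mu_k^N,\mu)^2\le\E\norm{X_k-X}^2\lesssim\kappa\bigl[q^k\E\norm{X_0-X}^2+\mathsf m+\E\,\dist(X,\cD_N)^2\bigr].
\end{equation}

(i) The bound $H\preceq\Lambda I$ is equivalent to $AA^\top\preceq\Lambda\Sigma_E$. Hence $A(Z-X)$ has covariance $4\sigma^2AA^\top\preceq16\kappa^2\Sigma_E$. Adding suitable independent Gaussian noise to $AZ$ yields a vector with the same joint law with $X$ as $AX+4\kappa E$. Therefore $\mathsf m\le\cR_\mu(4\kappa)$.

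(ii) We bound the last two terms of \eqref{eq:white} by standard covering arguments. Take a cover by $J\le(R/\varrho)^s$ balls of radius $\varrho$. Let $\widehat v$ and $v'$ be centers closest to $Z$ and to $X$, respectively. Expanding $\norm{Z-\widehat v}^2\le\norm{Z-v'}^2$ and using $\E[(v'-X)^\top W]=0$, we find
\[
\tfrac12\E\norm{\widehat v-X}^2\le\varrho^2+\E\max_vT_v,\qquad T_v=4\sigma(v-X)^\top W-\tfrac12\norm{v-X}^2,
\]
where $v$ ranges over the centers. As $\E\exp(T_v/(16\sigma^2))=1$, we have $\E\max_vT_v\le16\sigma^2\log J$. The choice $\varrho=\min\{\sigma,R\}$ gives $\mathsf m\lesssim\sigma^2s\log(2+R/\sigma)$.

For any $\varrho\le R$, the cover induces a partition of $\cS$ into at most $J$ cells of diameter at most $2\varrho$. If $p_j$ are their masses, then
\[
\Pr\bigl(\dist(X,\cD_N)>2\varrho\bigr)\le\sum_jp_j(1-p_j)^N\le J/N .
\]
Since $\cS$ has diameter at most $2R$,
\[
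\E\,\dist(X,\cD_N)^2\le\int_0^R8\varrho\min\Bigl\{1,\frac{(R/\varrho)^s}N\Bigr\}d\varrho\le\frac{4s}{s-2}R^2N^{-2/s}.
\]
We insert both bounds into \eqref{eq:white} and use Jensen's inequality.\qed

\subsection{Proof of Theorem~\ref{thm:tight}}
We construct a prior for which the iterates stay near a wrong fixed point, or near a cycle of length two, when the signal is $0$.

\medskip\noindent\emph{The prior.}
Let $G=I-\gamma BA$. If $\omega=1-\gamma\lambda$, let $u$ be a unit eigenvector of $BA$ for $\lambda$, and put $\chi=1$ and $a=1$. Otherwise, let $u$ be a unit eigenvector for $\Lambda$, and put $\chi=-1$ and $a=\tau$. In both cases $\tau\le a\le1$ and
\begin{equation}\label{eq:cycle}
aGu=\chi\omega u,\qquad(1-\alpha)a+\alpha\chi=\chi a .
\end{equation}
For (i), choose $\theta_0$ with $\max\{\theta^*,0\}<\theta_0<\min\{\theta,1\}$. For (ii), let $\theta_0=0$. In both cases $c_0=(1-\theta_0)/2$ lies in $(0,\omega)$, and we fix $\omega_0\in(c_0,\omega)$. Define
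\[
p=\tfrac13\exp(-\theta_0L^2/2),\qquad\mu(\{0\})=p,\qquad\mu(\{Lu\})=\mu(\{-Lu\})=\tfrac{1-p}2,
\]
and start from $X_0=aLu$. Let $\Omega$ be the event that
\[
X=0,\qquad|\gamma BE|\le\sqrt L,\qquad\mu^N(\{0\})\le2p,\qquad\min\{\mu^N(\{Lu\}),\mu^N(\{-Lu\})\}\ge\tfrac14 .
\]
By independence and the law of large numbers, $\Pr(\Omega)\ge p/2$ for $L$ large and all $N$ large enough, depending on $L$.

\medskip\noindent\emph{The iterates on $\Omega$.}
Suppose that $\dotp zu\ge\omega_0L$. In $D_{\mu^N}(z)$, the weights of $0$ and $-Lu$, divided by that of $Lu$, are at most $8p\exp(L^2/2-\omega_0L^2)$ and $4\exp(-2\omega_0L^2)$, respectively. The same holds with $u$ replaced by $-u$. Hence
\begin{equation}\label{eq:snap}
\pm\dotp zu\ge\omega_0L\quad\Longrightarrow\quad|D_{\mu^N}(z)\mp Lu|\le\epsilon_LL,
\end{equation}
where $\epsilon_L=3\exp(-(\omega_0-c_0)L^2)+8\exp(-2\omega_0L^2)\to0$. Take $L$ so large that
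\[
\epsilon_L\le a/2,\qquad(1+\gamma\Lambda)\epsilon_L+L^{-1/2}\le\omega-\omega_0 .
\]
We claim that $|X_k-\chi^kaLu|\le\epsilon_LL$ on $\Omega$ for all $k$. This is true for $k=0$. If it holds for $k$, then by \eqref{eq:cycle} the input $z=GX_k+\gamma BE$ satisfies
\[
|z-\chi^{k+1}\omega Lu|\le(\omega-\omega_0)L .
\]
By \eqref{eq:snap}, $|D_{\mu^N}(z)-\chi^{k+1}Lu|\le\epsilon_LL$. The second identity in \eqref{eq:cycle} now gives the claim for $k+1$. It follows that
\begin{equation}\label{eq:lower}
\inf_k\E|X_k-X|^2\ge pa^2L^2/8 .
\end{equation}
For $\theta_0=0$ we have $p=1/3$, which proves (ii).

\medskip\noindent\emph{The MMSE.}
For (i), choose $\vartheta\in(0,1)$ with $\theta(1-\vartheta)^2>\theta_0$. From $Z=X+\theta^{-1/2}\Upsilon$, estimate $X$ by $0$ if $|\dotp Zu|\le\vartheta L$, and by $\operatorname{sign}(\dotp Zu)Lu$ otherwise. This rule is wrong with probability at most
\[
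2p\exp(-\theta\vartheta^2L^2/2)+\exp(-\theta(1-\vartheta)^2L^2/2)=o(p)\qquad(L\to\infty).
\]
Thus $\mmse_\mu(\theta)=o(pL^2)$. Every atom has mass at least $p$, so $\delta_N^2\le4L^2(1-p)^N$. Comparing with \eqref{eq:lower}, and taking first $L$ and then $N$ large, proves (i).\qed

\subsection{Proof of Proposition~\ref{prop:minimax}}
Let $m=3N$, $n=m+1$ and $L=\sqrt{\kappa-1}/2$. Let $A$ delete the last coordinate, and let $\Sigma_E=\sigma_E^2I_m$. Denote the canonical basis of $\R^m$ by $(f_j)$. Consider the sign vectors $\chi\in\{\pm1\}^m$ with $\chi_j=1$ for $j\le N$ and $\chi_j=-1$ for $N<j\le2N$. For each of them, let $\mu_\chi$ be uniform on the points $v_j=(f_j,\chi_jL)$, $1\le j\le m$.

If $h=\sum_jt_jv_j-v_i$ with convex weights $t_j$, then $\norm{Ah}\ge1-t_i$, and the last coordinate of $h$ has modulus at most $2L(1-t_i)$. Hence $\norm h^2\le\kappa\norm{Ah}^2$. The hypotheses of Corollary~\ref{cor:white} therefore hold with $\Lambda=\sigma_E^{-2}$ and $\lambda=\Lambda/\kappa$.

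Two atoms with the same sign are at distance $\sqrt2$, and each sign has mass at least $1/3$. Thus
\[
0<\E\,\dist(X,\cD_N)^2\le2+4L^2(2/3)^N\le3 .
\]
The points $Av_j$ are distinct, so we can fix $\sigma_E>0$ such that $\cR_{\mu_\chi}(4\kappa)\le1$ for all $\chi$.

Now draw the last $N$ signs independently and uniformly. With probability $\frac13(1-\frac1{3N})^N\ge\frac29$, the index of $X$ exceeds $2N$ and differs from the indices of all training signals. On this event, conditionally on the indices, the sign of $X$ is uniform and independent of $(Y,\cD_N)$. The expected squared error in the last coordinate is then at least $L^2$. So, for some $\chi$,
\[
\E\norm{\widehat X-X}^2\ge\frac{2L^2}9=4\cdot\frac{\kappa-1}{72},
\]
and the claim follows.\qed

\section{Conclusions and future work}
PnP with the empirical MMSE denoiser needs no relation between the signal-to-noise ratio and the conditioning of the problem. After relaxation, restricted injectivity is enough, and the error is controlled by the MMSE of the true prior and the distance to the training set. The threshold $\theta^*$ determines both the admissible parameters and the noise level at which this comparison holds.

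Several questions remain. Our lower bounds concern the mean squared error, and the Wasserstein error may be smaller. We have not treated the boundary case $\theta=\theta^*$ or optimized the constants in \eqref{eq:constants}, and we do not know whether the noise amplification $4\kappa$ in Corollary~\ref{cor:white} is necessary for this iteration. Finally, Proposition~\ref{prop:approx} assumes a uniform approximation of the denoiser. A version that assumes only a small training loss would be of interest.

\end{document}
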